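\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Barrier Criterion\\ for Dividends Paid in a Foreign Currency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An insurer with a spectrally negative L\'evy surplus pays dividends, which must not cause ruin, and a penalty at ruin. Both are converted at an exponential L\'evy rate which has decreasing mean and may depend on the surplus. Eisenberg and Palmowski showed that the best barrier strategy is optimal exactly when a generator inequality holds above the barrier. We give a short proof, for a continuously differentiable scale function and a c\`adl\`ag penalty that is left-differentiable at zero and meets an integrability condition. Rounding the dividends to multiples of $\eps$ reduces both the verification theorem and the value of a barrier strategy to one telescoping sum. A harmonic majorant then removes the need for smooth pasting. Neither dynamic programming nor a second derivative of the scale function is used.

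\medskip\noindent
\textit{Key words:} dividends, barrier strategy, stochastic discounting, L\'evy process, scale function.

\noindent
\textit{Mathematics Subject Classification:} Primary 60G51, 93E20; Secondary 91G05.
\end{abstract}

\section{Introduction}

Shareholders who live abroad receive their dividends through a fluctuating exchange rate, and the events that move this rate may also move the insurer's surplus. For a constant discount rate, the question of when to pay goes back to de Finetti \cite{dF}. Avram et al.\ \cite{APP07} studied it for a spectrally negative L\'evy surplus. They showed that the best barrier strategy is optimal if a generator inequality holds above the barrier, and Loeffen \cite{L08} derived this inequality from the shape of the scale function. Penalties at ruin were included by Loeffen and Renaud \cite{LR} and by Avram et al.\ \cite{APP15}. Exponential L\'evy discounting appears in Eisenberg and Kr\"uhner \cite{EK} and in Jiang \cite{J}. Eisenberg and Palmowski \cite{EP} allowed both a penalty and dependence between the surplus and the exchange rate. Their main theorem, \cite[Theorem 3.3]{EP}, states that the generator inequality is necessary and sufficient.

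Two kinds of proof are in use for such results. The first applies It\^o's formula to the controlled surplus, as in \cite{APP07,L08}, where there is no penalty. For paths of unbounded variation, these proofs need a candidate that is twice differentiable, also across the barrier. Loeffen and Palmowski \cite{LP} have recently simplified the verification step in a related problem with capital injections. The second kind, used for general penalties in \cite{APP15,EP}, starts from the dynamic programming principle. It builds a supermartingale from essential suprema and identifies the value function as the least supersolution. In either approach the value of a barrier strategy needs a separate argument.

After a change of measure that makes the discount rate constant, our proof has two steps.
\begin{enumerate}
\item \emph{Round the dividends down to multiples of $\eps$.} Between two payments the surplus is then uncontrolled, and optional stopping yields a telescoping sum. As an inequality, this sum is the verification theorem. For a barrier strategy it is an equality and gives the return function.
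\item \emph{Do not paste at the barrier.} The formula that gives the candidate below the best barrier defines a harmonic function on the whole half-line, and this function lies above the candidate. Hence it suffices to follow the surplus until it first falls below the barrier. Up to that time the candidate is affine.
\end{enumerate}
No property of the unknown value function is needed, and no stochastic calculus is applied to a controlled process. We quote only textbook facts on L\'evy processes. The scale function has to be $C^1$, whereas \cite{EP} assumes $C^2$.

Several ingredients have predecessors. The change of measure is the usual change of num\'eraire, which \cite{EP} uses to discuss well-posedness. The rounding is a relative of the shifting lemma of \cite{APP15}, which discretises time instead of the amount paid. For barrier strategies it is close to the elementary argument of Renaud and Zhou \cite{RZ}. For diffusions, Saarinen \cite{S} uses the corresponding harmonic function to treat initial capital below the barrier, and a second-order fit for the global result; see also the local verification theorem in \cite{APP15}. Our necessity argument is that of \cite{EP}, and the comparison of two barriers in Theorem \ref{thm:suff} comes from \cite{L08}. The crossing argument for the domain of the generator, which the criterion itself does not need, is in the spirit of the pasting arguments of \cite{APP15}.

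Section \ref{sec:model} sets up the model and Section \ref{sec:main} states the results. An example follows in Section \ref{sec:ex}, and the theorems are proved in Section \ref{sec:proofs}.

\section{The Model}\label{sec:model}

Let $(R,Y)$ be a bivariate L\'evy process, started at $(x,l)$ under $\Prob_{(x,l)}$. The surplus $R$ has no positive jumps and its paths are not monotone. A payment at time $t$ is multiplied by $e^{-Y_t}$. We work on the canonical path space with its right-continuous filtration $(\mathcal F_t)$. Completing the filtration would add no strategies, up to indistinguishability. Put $\psi(\beta_1,\beta_2)=\log\E_{(0,0)}[e^{\beta_1R_1+\beta_2Y_1}]$ and write the generator as
\begin{align*}
\mathfrak A f(x,l)={}&cf_x+pf_l+\tfrac{\sigma^2}2f_{xx}+\tfrac{\delta^2}2f_{ll}+\rho\sigma\delta f_{xl}\\
&+\int\big[f(x+z,l+y)-f-f_x\,z\one_{\{|z|\le1\}}-f_l\,y\one_{\{|y|\le1\}}\big]\,\nu(\td z,\td y).
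\end{align*}
We speak of the \emph{Cram\'er--Lundberg case} if $\sigma=0$ and $R$ has finitely many jumps in finite time.

A strategy $\pi$ is a non-decreasing, right-continuous, adapted process $L$ with $L_{0-}=0$. Its controlled surplus is $U=R-L$ and its ruin time is $T=\inf\{t\ge0:U_t<0\}$. As in \cite{EP}, a strategy is admissible if dividends do not cause ruin. We spell this out as follows.
\begin{itemize}
\item[(A1)] $L_t-L_{t-}\le(R_t-L_{t-})^+$ for $t\le T$.
\item[(A2)] In the Cram\'er--Lundberg case, $U_T<0$ on $\{T<\infty\}$.
\end{itemize}
Condition (A2) forbids forcing ruin at level zero by paying faster than the premium comes in; compare \cite[(1.7)]{APP15}. Section \ref{sec:ex} shows that the criterion is false if this is allowed.

Terms containing $e^{-Y_S}$ or $e^{-qS}$ are read as zero on $\{S=\infty\}$. Given a penalty $w:(-\infty,0]\to\R$, the return function and the value function are
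\[
V_\pi(x,l)=\E_{(x,l)}\Big[\int_{[0,T]}e^{-Y_t}\md L_t+e^{-Y_T}w(U_T)\Big],\qquad V=\sup_{\pi\text{ admissible}}V_\pi .
\]
The barrier strategy $\pi_a$, $a\ge0$, is $L_t=(\overline R_t-a)^+$, where $\overline R_t=\sup_{s\le t}R_s$. It is admissible.

\subsection{Preliminaries}

\subsubsection*{Assumption 1: $q:=-\psi(0,-1)>0$.}
Let $\Q_x$ be the Esscher transform of $\Prob_{(x,l)}$ with density $e^{qt-(Y_t-l)}$ on $\mathcal F_t$, and let $\EQ_x$ be its expectation. Under $\Q_x$ the pair $(R,Y)$ is again a L\'evy process \cite[Section 33]{Sato}. The surplus is spectrally negative with Laplace exponent $\psi(\cdot,-1)+q$. Its Gaussian coefficient is $\sigma$, and its drift and L\'evy measure are
\[
\tilde c=c-\rho\sigma\delta+\int(e^{-y}-1)z\one_{\{|z|\le1\}}\,\nu(\td z,\td y),\qquad
\tilde\nu(\td z)=\int_{y\in\R}e^{-y}\,\nu(\td z,\td y),\quad z<0.
\]
Regrouping the terms of $\mathfrak A$ gives $\mathfrak A[e^{-l}f(x)]=e^{-l}\A f(x)$, where
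\begin{equation}\label{eq:A}
\A f(x)=\tilde cf'(x)+\tfrac{\sigma^2}2f''(x)-qf(x)+\int\big[f(x+z)-f(x)-f'(x)z\one_{\{z\ge-1\}}\big]\,\tilde\nu(\td z).
\end{equation}
For a strategy $\pi$ put $\gamma(u)=\inf\{t\ge0:L_{t\wedge T}>u\}$, so that $\int_{[0,T]}e^{-Y_t}\md L_t=\int_0^\infty e^{-Y_{\gamma(u)}}\md u$. Changing measure at the stopping times $\gamma(u)$ and $T$ gives
\begin{equation}\label{eq:red}
V_\pi(x,l)=e^{-l}v_\pi(x),\qquad v_\pi(x):=\EQ_x\Big[\int_0^\infty e^{-q\gamma(u)}\md u+e^{-qT}w(U_T)\Big].
\end{equation}

Let $\tau_b^+=\inf\{t\ge0:R_t\ge b\}$ and $\tau_a^-=\inf\{t\ge0:R_t<a\}$. We call $f:\R\to\R$ \emph{(super)harmonic} if its restriction to $[0,\infty)$ is continuous and $e^{-q(t\wedge\tau_0^-)}f(R_{t\wedge\tau_0^-})$ is a $\Q_x$-(super)martingale for every $x\ge0$.

Let $\alpha$ be the positive zero of $\psi(\cdot,-1)$, and let $W$ be the $q$-scale function of $R$ under $\Q$. It vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/\psi(\beta,-1)$ for $\beta>\alpha$. In the notation of \cite{EP} it is $\Delta(x)=e^{\alpha x}W^\alpha(x)$.

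\subsubsection*{Assumption 2: $W\in C^1(0,\infty)$.}
We use the following standard facts; see \cite[Chapters 3 and 8]{K} and \cite{KKR}.
\begin{itemize}
\item[(S1)] $\EQ_x[e^{-q\tau_b^+}]=e^{-\alpha(b-x)}$ for $x\le b$. Hence $\EQ_x\int_{(0,\infty)}e^{-qt}\md\overline R_t=1/\alpha$.
\item[(S2)] $W$ is harmonic, $W'>0$ on $(0,\infty)$, and $W(x)\to\infty$ as $x\to\infty$.
\item[(S3)] $\EQ_x\int_0^{\tau_0^-}e^{-qt}g(R_t)\md t=\int_0^\infty\big(e^{-\alpha y}W(x)-W(x-y)\big)g(y)\md y$ for $x\ge0$ and Borel $g\ge0$.
\item[(S4)] If $R$ has unbounded variation, then $W(0)=0$ and $\tau_0^-=0$ $\Q_0$-a.s. Otherwise $\tau_0^->0$ $\Q_0$-a.s., and Assumption 2 holds if and only if $\tilde\nu$ has no atoms.
\end{itemize}

\subsubsection*{Penalty functions}
The penalty $w$ is c\`adl\`ag, has a finite left derivative at $0$, and satisfies
\begin{equation}\label{eq:w}
\int_{z<-1}\bar w(z)\,\tilde\nu(\td z)<\infty,\qquad\text{where }\bar w(z)=\sup_{z\le u\le0}|w(u)|.
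\end{equation}
It need not be monotone or of one sign. By the compensation formula,
\[
\Xi=\bar w(-1)+\sum_{t>0}e^{-qt}\,\bar w(R_t-R_{t-})\one_{\{R_t-R_{t-}<-1\}}
\]
has finite mean. By (A1) the deficit at ruin is at most the claim that causes it. So $e^{-qT}\bar w(U_T)\le\Xi$ for every admissible strategy, and $\Xi$ dominates all penalty terms below.

\begin{remark}
The integrability condition defining the class $\mathcal R$ of \cite{EP} is
\[
\sup_{y>1}\int_{z\le-y}\ \sup_{u\in[y-1,y]}|w(u+z)|\,e^{\alpha|z|}\,\tilde\nu(\td z)<\infty .
\]
It is printed there with the L\'evy measure of $R$ under $\Prob$, which equals $\tilde\nu$ unless $R$ and $Y$ jump together. If they do, we read it with $\tilde\nu$, since otherwise the expected penalty need not be finite. This condition implies \eqref{eq:w}. Indeed,
$\bar w(z)\le\bar w(-1)+\sum_{1\le n\le|z|}\sup_{u\in[n-1,n]}|w(u+z)|$,
and the $n$-th term has integral $O(e^{-\alpha n})$; for $n=1$ let $y\downarrow1$ and use Fatou's lemma.
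\end{remark}

The first lemma is Dynkin's formula for a function that is affine on a half-line.

\begin{lemma}\label{lem:dynkin}
Let $a\ge0$. Let $f$ be a Borel function that equals $w$ on $(-\infty,0)$, is bounded on $[0,a]$ and is affine on $[a,\infty)$. For $x\ge a$ and every stopping time $S\le\tau_a^-$,
\[
\EQ_x\big[e^{-qS}f(R_S)\big]=f(x)+\EQ_x\int_0^Se^{-qt}\A f(R_t)\md t .
\]
\end{lemma}

\begin{proof}
By (S3) no time is spent at $a$, so $\A f$ is needed only on $(a,\infty)$. Write $f=f_1+f_2$, where $f_1\in C^2(\R)$ equals $f$ on $[a,\infty)$ and is constant near $-\infty$. For $f_1$ the claim is the usual Dynkin formula: as $|f_1(y)|+|\A f_1(y)|=O(1+y^+)$, the local martingale in It\^o's formula has an integrable supremum by (S1). The function $f_2$ vanishes on $[a,\infty)$, so $e^{-qS}f_2(R_S)$ is the sum of $e^{-qt}f_2(R_t)$ over the jump times $t\le S$. It is dominated by $\Xi$ plus a constant. Since $\A f_2(y)=\int f_2(y+z)\,\tilde\nu(\td z)$ for $y>a$, the claim for $f_2$ is the compensation formula.
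\end{proof}

The Gerber--Shiu function, denoted by $G_w$ in \cite{EP}, is
\[
G(x)=e^l\,\E_{(x,l)}\big[e^{-Y_{\tau_0^-}}w(R_{\tau_0^-})\big]=\EQ_x\big[e^{-q\tau_0^-}w(R_{\tau_0^-})\big].
\]
It equals $w$ on $(-\infty,0)$. Its regularity is known \cite[Section 5]{APP15}; we include the short proof.

\begin{lemma}\label{lem:G}
$G$ is harmonic, bounded on $[0,\infty)$ and continuously differentiable on $(0,\infty)$.
\end{lemma}

\begin{proof}
The martingale property follows from the strong Markov property, and $|G|\le\EQ_0[\Xi]$ on $[0,\infty)$. Put $f(y)=w(y\wedge0)$ and, for $y>0$,
\[
j(y)=\A f(y)=-qw(0)+\int_{z<-y}\big[w(y+z)-w(0)\big]\,\tilde\nu(\td z).
\]
Since $w(u)-w(0)=O(|u|)$ on $[-1,0]$, we have $j(y)=O\big(1+\int_{-1\le z<-y}|z|\,\tilde\nu(\td z)\big)$. So $j$ is integrable near $0$ and bounded away from $0$. Lemma \ref{lem:dynkin} and (S3) give
\[
G=w(0)+\kappa W-W*j\quad\text{on }[0,\infty),\qquad \kappa=\int_0^\infty e^{-\alpha y}j(y)\md y .
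\]
Thus $G$ is continuous on $[0,\infty)$ and has the density $\kappa W'-W'*j-W(0)j$. The convolution $W'*j$ is continuous on $(0,\infty)$, because both factors are integrable near $0$ and locally bounded elsewhere. If $W(0)>0$, then $\tilde\nu$ has no atoms by (S4). As $w$ has only countably many discontinuities, $j$ is then continuous by dominated convergence.
\end{proof}

\section{Main Results}\label{sec:main}

Assumptions 1 and 2 and the conditions on $w$ are in force from now on. We begin with a verification theorem that asks for no derivatives.

\begin{theorem}[Verification Theorem]\label{thm:ver}
Let $f$ be superharmonic, with $f=w$ on $(-\infty,0)$ and $f(y)-f(x)\ge y-x$ for $0\le x\le y$. Outside the Cram\'er--Lundberg case, assume also that $f(0)\ge w(0)$. Then $V(x,l)\le e^{-l}f(x)$ for all $x\ge0$ and $l\in\R$.
\end{theorem}

Next we turn to barrier strategies. Write $F_a=v_{\pi_a}$, extended by $w$ to $(-\infty,0)$. The excess over the barrier is paid at once, so $F_a(x)=x-a+F_a(a)$ for $x\ge a\ge0$. For $a>0$ put
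\[
H(a)=\frac{1-G'(a)}{W'(a)},\qquad\Phi_a=G+H(a)W .
\]
The function $H$ is the $H_\alpha'$ of \cite{EP}. Each $\Phi_a$ is harmonic, equals $w$ on $(-\infty,0)$, and satisfies
\begin{equation}\label{eq:slope}
\Phi_a'(x)=1+\big(H(a)-H(x)\big)W'(x),\qquad x>0 .
\end{equation}

\begin{theorem}\label{thm:bar}
For $a>0$ we have $F_a=\Phi_a$ on $(-\infty,a]$. Moreover, $F_a(a)$ is bounded in $a$ and tends to $F_0(0)$ as $a\downarrow0$.
\end{theorem}

It follows that $H(a)=(F_a(a)-G(a))/W(a)\to0$ as $a\to\infty$. Also, $H$ is positive somewhere, because the bounded function $G$ cannot have $G'\ge1$ throughout. Set $H(0)=\limsup_{a\downarrow0}H(a)$, which may be infinite. Then $H$ is upper semicontinuous on $[0,\infty)$ and has a largest maximiser $a^*<\infty$. We write
\[
F=F_{a^*},\qquad\Gamma=\A F\ \text{ on }(a^*,\infty),\qquad\Gamma=0\ \text{ on }(-\infty,a^*].
\]
The main result is \cite[Theorem 3.3]{EP}.

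\begin{theorem}\label{thm:main}
\textup{(i)} The barrier strategy $\pi_{a^*}$ is optimal, that is, $V(x,l)=e^{-l}F(x)$ for all $x\ge0$ and $l\in\R$, if and only if
\begin{equation}\label{eq:crit}
\mathfrak A[e^{-l}F(x)]=e^{-l}\Gamma(x)\le0\qquad\text{for all }x>a^*.
\end{equation}
\textup{(ii)} Whether or not \eqref{eq:crit} holds, $e^{-l}F(x)$ is in the domain of the full generator of $(R,Y)$ stopped at ruin. More precisely, for $x\ge0$ the following process is a $\Prob_{(x,l)}$-martingale:
\[
e^{-Y_{t\wedge\tau_0^-}}F(R_{t\wedge\tau_0^-})-\int_0^{t\wedge\tau_0^-}e^{-Y_s}\Gamma(R_s)\md s,\qquad t\ge0 .
\]
\end{theorem}

The sufficient condition \cite[Theorem 3.4]{EP} also follows from a majorant.

\begin{theorem}\label{thm:suff}
If $H$ is non-increasing on $[a^*,\infty)$, then \eqref{eq:crit} holds and $\pi_{a^*}$ is optimal.
\end{theorem}

\begin{remark}
For $w=0$ we have $H=1/W'$, so Theorem \ref{thm:suff} applies whenever $W'$ is convex. In \cite[Corollary 3.5]{EP} convexity is derived from complete monotonicity of the jump density, following \cite{L08}. We have nothing to add to that step.
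\end{remark}

\section{An Example}\label{sec:ex}

We illustrate Theorem \ref{thm:suff} and the role of (A2). Let
\[
R_t=x+ct-\sum_{i\le M_t}C_i,\qquad Y_t=l+pt-\sum_{i\le M_t}Z_i,\qquad w(x)=Kx,\quad K>0 .
\]
Here $c>0$ is the premium rate, $M$ is a Poisson process of intensity $\lambda$, the $C_i$ are exponential with parameter $\mu$, the $Z_i$ are identically distributed, and all of these are independent. Put $\zeta=\E[e^{Z_1}]$ and assume $q=p-\lambda(\zeta-1)>0$. Under $\Q$ the surplus changes only through its claim intensity, which becomes $\lambda\zeta$. Let $-r\in(-\mu,0)$ be the negative zero of $\psi(\cdot,-1)$. The classical formulae for exponential claims give, for $x\ge0$,
\[
W(x)=\frac{(\mu+\alpha)e^{\alpha x}-(\mu-r)e^{-rx}}{c(\alpha+r)},\qquad G(x)=-\frac{K(\mu-r)}{\mu^2}\,e^{-rx}.
\]
Both $G'$ and $W'$ are convex, so $\{H\ge h\}=\{G'+hW'\le1\}$ is an interval for each $h>0$. As $G'$ decreases, $H$ is positive on $[a^*,\infty)$. Hence $H$ is non-increasing there, \eqref{eq:crit} holds, and $\pi_{a^*}$ is optimal for every $K$.

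On the other hand, $F(0)\le G(0)+W(0)/\inf W'<0$ for large $K$. Started at $x=0$, the strategy $L_t=2ct$ satisfies (A1), is ruined at once and returns $w(0)=0$. So the criterion would fail without (A2).

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Verification Theorem}

Fix an admissible strategy, $x\ge0$ and $\eps\in(0,1]$. Put $\gamma_0=0$, $\gamma_k=\gamma(k\eps)$ for $k\ge1$, and
\[
N=\sup\{k:\gamma_k<\infty\},\qquad m_k=\EQ_x\big[e^{-q\gamma_k}f(R_{\gamma_k}-k\eps)\big].
\]
If $\gamma_k<\infty$, then $\gamma_k\le T$ and $L_{\gamma_k}\ge k\eps$. Moreover $U_{\gamma_k}\ge0$ by (A1), since for $k\ge1$ we can have $\gamma_k=T$ only if a lump sum is paid at $T$. So $R_t-k\eps\ge U_t\ge0$ for $t=\gamma_k$ and for $\gamma_k\le t<T$.

By the strong Markov property, $e^{-qt}f(R_t-k\eps)$ is therefore a supermartingale between $\gamma_k$ and $\gamma_{k+1}\wedge T$. It is bounded below by $-|f(0)|-\Xi$. Optional stopping, followed by the slope condition, gives
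\begin{equation}\label{eq:step}
\begin{aligned}
m_k&\ge\EQ_x\big[e^{-q\gamma_{k+1}}f(R_{\gamma_{k+1}}-k\eps)\big]+\EQ_x\big[e^{-qT}f(R_T-k\eps);\,N=k\big]\\
&\ge m_{k+1}+\eps\,\EQ_x\big[e^{-q\gamma_{k+1}}\big]+\EQ_x\big[e^{-qT}f(R_T-k\eps);\,N=k\big].
\end{aligned}
\end{equation}
We have $m_0=f(x)$ and $m_k\ge-|f(0)|\,\EQ_x[e^{-q\gamma_k}]\to0$. Summing over $k$,
\begin{equation}\label{eq:sum}
f(x)\ge\EQ_x\Big[\eps\sum_{k\ge1}e^{-q\gamma(k\eps)}+e^{-qT}f(R_T-N\eps)\Big].
\end{equation}
As $\gamma$ is monotone, the Riemann sum is within $\eps$ of $\int_0^\infty e^{-q\gamma(u)}\md u$. On $\{T<\infty\}$ we have $U_T\le R_T-N\eps\le U_T+\eps$. So the last term is dominated by $\Xi+\max_{[0,1]}|f|$, and it tends to $e^{-qT}f(U_T)$ as $\eps\downarrow0$, because $f$ is right-continuous. Finally, $f(U_T)\ge w(U_T)$ by the hypotheses and (A2). By \eqref{eq:red}, we obtain $f(x)\ge v_\pi(x)$. \qed

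\subsection{The return function of a barrier strategy}

\subsubsection*{Proof of Theorem \ref{thm:bar}.}
Let $a>0$ and $0\le x\le a$, and repeat the preceding computation with $\pi=\pi_a$ and $f=\Phi_a$. Between $\gamma_k$ and $\gamma_{k+1}\wedge T$ we have $R_t-k\eps\le a+\eps$. So we are stopping a martingale dominated by $\Xi$ plus a constant, and the first line of \eqref{eq:step} is an equality.

Since $R$ has no positive jumps, $R_{\gamma_k}=a+k\eps$ whenever $k\ge1$ and $\gamma_k<\infty$. Hence $m_k\to0$. For the same reason, the second line of \eqref{eq:step} and \eqref{eq:sum} become equalities once the factor $\eps$ is replaced by $\Phi_a(a+\eps)-\Phi_a(a)$. By \eqref{eq:slope} this factor is $\eps+o(\eps)$. Letting $\eps\downarrow0$ gives
\[
\Phi_a(x)=\EQ_x\Big[\int_0^\infty e^{-q\gamma(u)}\md u+e^{-qT}\Phi_a(U_T)\Big],
\]
where the integral has mean at most $1/\alpha$ by (S1). The right side is $F_a(x)$ provided that $\Phi_a(U_T)=w(U_T)$. This is clear if $U_T<0$, and (S4) settles the event $\{U_T=0\}$. For unbounded variation, $\Phi_a(0)=G(0)=w(0)$. For bounded variation the event is null, because $U$ moves like $R$ near $0$ and so does not become negative at once.

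For the second claim put $D=\overline R-R$ and $T_a=\inf\{t\ge0:D_t>a\}$. For all $a\ge0$,
\[
F_a(a)=\EQ_0\Big[\int_0^{T_a}e^{-qt}\md\overline R_t+e^{-qT_a}w(a-D_{T_a})\Big],
\]
so $|F_a(a)|\le1/\alpha+\EQ_0[\Xi]$. As $a\downarrow0$ we have $T_a\downarrow T_0$ and $a-D_{T_a}\to-D_{T_0}$. The latter convergence is from the left if $D_{T_0}=0$. Otherwise it is from the right, because then $T_a=T_0$ for small $a$. In both cases $w(a-D_{T_a})\to w(-D_{T_0})$, and dominated convergence applies. \qed

\subsection{The conditions for optimality}

\subsubsection*{Proof of Theorem \ref{thm:main}(i).}
If $a^*>0$, write $\Phi=\Phi_{a^*}$. Since $a^*$ maximises $H$, \eqref{eq:slope} gives $\Phi'\ge1$ on $(0,\infty)$. By Theorem \ref{thm:bar},
\begin{equation}\label{eq:major}
F\le\Phi\ \text{ on }\R,\qquad F=\Phi\ \text{ on }(-\infty,a^*].
\end{equation}
Moreover, letting $a\downarrow0$ in $\Phi(a)\ge\Phi_a(a)=F_a(a)$ gives $\Phi(0)\ge F_0(0)$. So $F$ is continuous with slope at least $1$ on $[0,\infty)$, and $F(0)\ge F_0(0)$. These properties are trivial if $a^*=0$. Outside the Cram\'er--Lundberg case, $R$ falls below its running maximum immediately, so $F_0(0)=w(0)$. Thus $F$ meets all hypotheses of Theorem \ref{thm:ver}, except possibly superharmonicity.

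\smallskip\noindent
\emph{Sufficiency.} Assume \eqref{eq:crit}. Let $x\ge0$, $S=t\wedge\tau_0^-$ and $S'=t\wedge\tau_{a^*}^-$. On $\{S'<S\}$, which is empty if $a^*=0$, we have $R_{S'}\le a^*$. On this event \eqref{eq:major} gives
\[
\EQ_x\big[e^{-qS}F(R_S)\,\big|\,\mathcal F_{S'}\big]\le\EQ_x\big[e^{-qS}\Phi(R_S)\,\big|\,\mathcal F_{S'}\big]=e^{-qS'}\Phi(R_{S'})=e^{-qS'}F(R_{S'}).
\]
Therefore
\[
\EQ_x\big[e^{-qS}F(R_S)\big]\le\EQ_x\big[e^{-qS'}F(R_{S'})\big]\le F(x).
\]
The last step follows from Lemma \ref{lem:dynkin} and \eqref{eq:crit} if $x\ge a^*$, and from $S'=0$ if $x<a^*$. By the Markov property, $F$ is superharmonic. Theorem \ref{thm:ver} gives $V\le e^{-l}F=V_{\pi_{a^*}}$.

\smallskip\noindent
\emph{Necessity.} The function $F$ is right-continuous on $\R$ and affine on $[a^*,\infty)$. By \eqref{eq:A}, \eqref{eq:w} and dominated convergence, $\Gamma$ is right-continuous on $(a^*,\infty)$. If \eqref{eq:crit} fails, then $\Gamma>0$ on some bounded open interval $I\subset(a^*,\infty)$. Let $b\in I$ and let $S$ be the exit time of $R$ from $I$. By Lemma \ref{lem:dynkin},
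\begin{equation}\label{eq:better}
\EQ_b\big[e^{-qS}F(R_S)\big]>F(b).
\end{equation}
The left side is the return of the admissible strategy that pays nothing before $S$ and then uses the barrier $a^*$. So $\pi_{a^*}$ is not optimal. \qed

\subsubsection*{Proof of Theorem \ref{thm:main}(ii).}
Let $S=t\wedge\tau_0^-$. By the change of measure and the Markov property, it suffices to show for $x\ge0$ that
\begin{equation}\label{eq:dom}
\EQ_x\big[e^{-qS}F(R_S)\big]=F(x)+\EQ_x\int_0^Se^{-qs}\Gamma(R_s)\md s .
\end{equation}
For $a^*=0$ this is Lemma \ref{lem:dynkin}, so let $a^*>0$. Then $\Gamma$ is bounded above. Indeed, for $x>a^*$ the slope condition makes the integrand in \eqref{eq:A} non-positive when $|z|\le a^*\wedge1$. For the other $z$ it is at most $\bar w(z)+|F(0)|+1$.

Split time at the crossings of $[a^*,a^*+\eps]$ by setting $d_0=0$ and
\[
u_n=\inf\{s\ge d_n:R_s\ge a^*+\eps\},\qquad d_{n+1}=\inf\{s\ge u_n:R_s<a^*\}.
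\]
On $[u_n\wedge S,d_{n+1}\wedge S]$, Lemma \ref{lem:dynkin} applies. On $[d_n\wedge S,u_n\wedge S]$, unless this is a single point, we have $R\le a^*+\eps$. There $F$ differs from the harmonic function $\Phi$ by at most $\eta=(\Phi-F)(a^*+\eps)$. So the expected increment of $e^{-qs}F(R_s)$ over this interval has modulus at most $2\eta\,\EQ_x[e^{-qd_n}]$.

Now $\eta=o(\eps)$ because $\Phi'(a^*)=1$. Also $\EQ_x[e^{-qd_n}]\le e^{-\alpha\eps(n-1)}$ by (S1), because $n-1$ upcrossings precede $d_n$. The errors therefore add up to $O(\eta/\eps)=o(1)$. Summing over $n$, we obtain \eqref{eq:dom} up to $o(1)$, with the integral restricted to $\bigcup_n[u_n,d_{n+1})$. This set contains $\{s:R_s\ge a^*+\eps\}$, and $\Gamma$ vanishes on $(-\infty,a^*]$. Letting $\eps\downarrow0$, with bounded convergence for $\Gamma^+$ and monotone convergence for $\Gamma^-$, proves \eqref{eq:dom} and the absolute convergence of its integral. \qed

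\subsubsection*{Proof of Theorem \ref{thm:suff}.}
Let $b>a^*$. The function $F-\Phi_b$ vanishes on $(-\infty,0)$ and is non-negative at $0$. The latter is clear if $a^*>0$; if $a^*=0$, let $a\downarrow0$ in $F_a(a)\ge\Phi_b(a)$. By \eqref{eq:slope}, its derivative at $x>0$ is $\big(H(x\vee a^*)-H(b)\big)W'(x)$, which is non-negative for $x\le b$ and non-positive for $x\ge b$. So $F-\Phi_b$ attains its maximum $\theta\ge0$ over $\R$ at $b$. If $S$ is the exit time from a bounded open interval $I$ with $b\in I\subset(a^*,\infty)$, then
\[
\EQ_b\big[e^{-qS}F(R_S)\big]\le\EQ_b\big[e^{-qS}\Phi_b(R_S)\big]+\theta=\Phi_b(b)+\theta=F(b).
\]
This rules out \eqref{eq:better}. Hence \eqref{eq:crit} holds, and Theorem \ref{thm:main}(i) applies. \qed

\section*{Conclusions}

The exchange rate enters the problem only through the discount rate $q$ and the characteristics $\tilde c$ and $\tilde\nu$. After this reduction, the criterion of \cite{EP} rests on the telescoping sum \eqref{eq:sum} and the majorant \eqref{eq:major}. The generator is applied to the candidate only above the barrier, where the candidate is affine. This is why one derivative of the scale function is enough.

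\end{document}
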